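# OPTIMAL FORECASTING OF DISCRETE-CONTINUOUS TIME SERIES WHEN ONLY THE LATENT PROCESS IS MARKOV

Claude

*Autonomous unpublished manuscript*

We study density forecasts for a time series obtained by rounding some coordinates of a latent Markov chain. The transition density is anisotropic Hölder, and the number of support points of each rounded coordinate may grow as a power of the sample size. The observed series generally has infinite memory. We find the exact exponent of the minimax Kullback-Leibler risk and construct a single prior that attains it adaptively. The rate obtained by Norets and Pelenis for Markov observations remains optimal in several cases and is unattainable, by a power of the sample size, in others. Already for one count variable, the optimal rate has infinitely many phases.

*Keywords and phrases:* Bayesian nonparametrics, minimax rates, rounding, hidden Markov models, predictive distributions.

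## 1. Introduction

In this paper, we determine how accurately a discrete-continuous time series can be forecast when it is a partly rounded version of a smooth Markov chain.

The question comes from Norets and Pelenis (2022a). They represent discrete variables as rounded latent variables, assume that the latent conditional density is smooth, and let the grids become finer with the sample size. They then use lagged responses as covariates and derive rates for Markov time series. Smoothness is thus assumed for the latent variables, while the Markov property is assumed for the observed ones. If the latent variable is, say, the trading intensity behind a trade count, it is natural to assume both at the latent level. But a function of a Markov chain is rarely Markov (Burke and Rosenblatt (1958)): earlier observations help to locate the latent state within its current cell. It is then unclear what the optimal rate is.

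Our answer covers any number of rounded, continuous and completely unobserved coordinates, with separate smoothness coefficients for the current and lagged states. To illustrate it, consider one count with $N$ values and a $\beta$-smooth latent transition density. Ignoring factors $n^{o(1)}$, the rate of Norets and Pelenis gives the risk $\min\{n^{-\beta/(\beta+1)},N^2/n\}$. We show that this remains the minimax risk exactly as long as $n\le N^{4\beta+2}$. For larger samples, the risk passes through ranges in which it equals $N^3/n$, $N^4/n$, and so on, separated by nonparametric phases.

We now discuss related work. The asymptotic framework is due to Norets and Pelenis (2022b), and the forecasting criterion is that of Martin and Hong (2012). Han, Jiang and Wu (2024) find optimal prediction rates for hidden Markov models with finitely many states and for renewal processes. Lehéricy (2021) gives an oracle inequality for misspecified finite-state models. Sharan et al. (2018) bound the loss from using a short window of past observations, and arXiv:2612.21956 studies that question for continuous states. We know of no earlier minimax rate for rounded chains on growing grids.

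Several of our tools are borrowed. The model is a sparse observable operator model in the sense of Jaeger (2000). The key lemma adapts the sequential singular value decomposition of Oseledets (2011) and is related to the truncation of weighted automata in Balle, Panangaden and Precup (2019). For two transitions, it rests on the spectral decay behind max-norm matrix estimation (Cai and Zhou (2016)). Storing observed digits in a hidden state appears in the hardness constructions of Mossel and Roch (2005) and Sharan et al. (2018).

Section 2 gives the setting and the lower bound, and Section 3 the model and the matching upper bound. Section 4 solves the case of one count in closed form. Section 5 contains the proofs, with three lemmas deferred to the Appendix.

## 2. Data Generating Process

Let $\xi_t=(\tilde y_t,x_t)$ be a stationary Markov chain on $[0,1)^d$, $d=d_y+d_x$. Let $f(\xi,\xi')$ be the density of the next state $\xi'$ given $\xi$. For $j\le d_y$, we divide $[0,1)$ into $N_j$ equal cells and record only the midpoint of the cell containing coordinate $j$. The observation is $o_t=(y_t,x_t)$, and $o_s^t=(o_s,\dots,o_t)$. Densities of observations are taken with respect to $\mu$, the law of $o$ when $\xi$ is uniform.

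We assume that $\log N_j/\log n\to\nu_j\in[0,\infty)$ for $j\le d_y$. The value $N_j=1$, an unobserved coordinate, is allowed. For continuous coordinates, put $N_j=\nu_j=\infty$. Throughout, at least one of $\nu_1,\dots,\nu_d$ is positive.

Fix $\beta,\gamma\in(0,\infty)^d$, $L_0>0$ and $0<\underline f<1<\bar f$.

**Definition 2.1.** *The class $\mathcal F$ consists of the transition densities with $\underline f\le f\le\bar f$ that are $\gamma_j$-Hölder in $\xi_j$ and $\beta_j$-Hölder in $\xi_j'$, with constant $L_0$, for every $j$ and all values of the other coordinates.*

Here $b$-Hölder means that the derivative of order $\lceil b\rceil-1$ is Hölder continuous with exponent $b-\lceil b\rceil+1$.

A forecasting rule $\hat p$ is a sequence of conditional densities. Its risk is
$$R_n(\hat p,f)=\frac1n\sum_{t=1}^nE_f\,\mathrm{KL}\big(p_f(\cdot|o_1^{t-1}),\hat p(\cdot|o_1^{t-1})\big),$$
where $p_f$ is the true conditional density given the whole observed past.

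For $a\in[0,\infty)^d$ and $\ell\ge0$, define
$$v(a)=\sum_j\min\{a_j,\nu_j\},\qquad h(a)=\sum_j(a_j-\nu_j)_+,\qquad s(\ell)=v(\ell/\gamma)+v(\ell/\beta).$$
Operations on vectors are coordinatewise. A grid with spacings $n^{-a_j}$ has about $n^{v(a)}$ observationally distinct parts, each containing about $n^{h(a)}$ grid boxes.

Let $\rho_0$ solve $2\rho_0+s(\rho_0)=1$. Let $J$ range over subsets of the $2d_y$ rounded arguments of $f$. Write $\nu_J$ for the sum of their exponents, and $1/\beta_{J^c}$ for the sum of the reciprocal smoothness coefficients of all other arguments. Since $s(\ell)=\min_J(\nu_J+\ell/\beta_{J^c})$,
$$\rho_0=\max_J\frac{1-\nu_J}{2+1/\beta_{J^c}}.\tag{2.1}$$
Thus $n^{-\rho_0}$ is, up to $n^{o(1)}$, the rate of Norets and Pelenis (2022a), and $n^{-2\rho_0}$ is the corresponding risk.

Formula (2.1) concerns one transition. With latent dynamics, we must consider several consecutive transitions.

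**Definition 2.2.** *A profile consists of integers $1\le c\le k$, numbers $\ell_1,\dots,\ell_k\ge0$, and numbers $\delta_0,\dots,\delta_k\ge0$ with $\delta_0=\delta_k=0$, subject to the following constraints. For $0<i<k$ and $a_i=(\ell_i/\beta)\wedge(\ell_{i+1}/\gamma)$,*
$$\delta_i\le h(a_i),\qquad \delta_i+v(a_i)\le\begin{cases}\delta_{i-1}+s(\ell_i),&i<c,\\ \delta_{i+1}+s(\ell_{i+1}),&i\ge c.\end{cases}\tag{2.2}$$
*Its cost and size are*
$$\mathrm{cost}=\sum_e\ell_e+\frac12\sum_i\delta_i,\qquad \mathrm{size}=s(\ell_c)+\delta_{c-1}+\delta_c.$$
*Taking the infimum over all profiles, let*
$$\rho=\inf\max\Big\{\mathrm{cost},\frac{1-\mathrm{size}}2\Big\}.\tag{2.3}$$

To interpret this, let step $e$ lead from date $e-1$ to date $e$ through a component of $f$ with amplitude $n^{-\ell_e}$. At date $i$, information passes through $n^{\delta_i}$ unobserved positions within a cell, which attenuates it by $n^{-\delta_i/2}$. The constraints say that these positions must exist, and that the observations must vary enough to probe them. Step $c$ then has $n^{\mathrm{size}}$ free parameters, whose joint effect on forecasts is $n^{-\mathrm{cost}}$.

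Profiles with $k=1$ give $\rho_0$. Hence $\rho\le\rho_0\le1/2$.

**Theorem 2.1.** $\ \inf_{\hat p}\sup_{f\in\mathcal F}R_n(\hat p,f)\ge n^{-2\rho-o(1)}$.

## 3. Model and Main Results on Predictive Risk

Our kernels are monomials on dyadic boxes,
$$\psi(o)=\prod_{j=1}^d1\{0\le2^{q_j}o_j-i_j<1\}\,(2^{q_j}o_j-i_j)^{p_j},\tag{3.1}$$
where $q_j,p_j\in\mathbb Z_+$ and $i_j\in\{0,\dots,2^{q_j}-1\}$. The model has $m$ components. Component $j$ has a real weight $\alpha_j$, two kernels $\psi_j,\psi_j'$, and two regime labels $\iota_j,\iota_j'\in\{0,\dots,2m\}$. Define a matrix $B$ and a function $H$ by
$$B(o,o')_{ab}=\sum_{j:\ \iota_j=a,\ \iota_j'=b}\alpha_j\psi_j(o)\psi_j'(o'),\qquad H(o_0^k)=\big[B(o_0,o_1)\cdots B(o_{k-1},o_k)\big]_{00}.$$
For positive integers $L$ and $M$, the conditional density at dates $t>L$ is
$$p_\theta(o_t|o_1^{t-1})\propto\max\Big\{\frac1M,\ \min\Big\{M,\frac{H(o_{t-L}^t)}{H(o_{t-L}^{t-1})}\Big\}\Big\},\tag{3.2}$$
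where $\theta$ collects all parameters. A ratio with zero denominator is set to one, and $p_\theta=1$ for $t\le L$.

If all labels are zero, the ratio is $\sum_j\alpha_j\psi_j(o_{t-1})\psi_j'(o_t)$. After normalization, this has the form of the covariate dependent mixture of Norets and Pelenis, with other kernels and signed weights. The labels let components pass information across dates.

Under the prior $\Pi$, the integers $m,L,M$ are independent, and each equals $i\ge1$ with probability $1/(i(i+1))$. Given $m$, all weights, labels and kernels are independent. Weights are standard normal and labels are uniform. In each kernel, the $q_j$ and $p_j$ are independent geometric variables with parameter $1/2$, and the $i_j$ are conditionally uniform. The prior does not depend on $n$, the grids or $\mathcal F$.

**Theorem 3.1.** *The posterior predictive densities $\hat p_\Pi$ satisfy*
$$\sup_{f\in\mathcal F}R_n(\hat p_\Pi,f)\le n^{-2\rho+o(1)}.$$
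*Hence the minimax risk is $n^{-2\rho+o(1)}$.*

Both theorems also hold with the Hölder class of Norets and Pelenis (2022a, Definition 2.1) and a constant envelope. Their condition implies ours, and the densities in our lower bound satisfy it.

The next result gives cases in which latent dynamics leave the exponent unchanged.

**Corollary 3.1.** *Each of the following implies $\rho=\rho_0$:*

*(a) $(\beta_j+\gamma_j)\nu_j\ge\rho_0$ for every rounded coordinate;*

*(b) $\beta_{J^c}\le1/2$ for some $J$ attaining the maximum in (2.1);*

*(c) $\nu_j=0$ for every rounded coordinate.*

*The constant $1/2$ in (b) cannot be increased.*

## 4. Application to a Single Count Series

Let $d=d_y=1$, $\gamma=\beta$ and $N=n^{\nu+o(1)}$. For $S\ge0$, define
$$\Lambda(S)=\beta\Big(1+\lceil S\rceil+\max\Big\{\frac S2,\ S-\Big\lfloor\frac{\lceil S\rceil}2\Big\rfloor\Big\}\Big)+\Big(\beta+\frac12\Big)\sum_{i\ge0}(S-2i)_+.$$

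**Corollary 4.1.** *If $1/\nu\le2\beta+2$, the minimax risk is $n^{-\beta/(\beta+1)+o(1)}$. Otherwise it is $N^{2+S^*}n^{-1+o(1)}$, where*
$$S^*=\max\{S\ge0:\ 2+S+2\Lambda(S)\le1/\nu\}.$$

The function $\Lambda$ is increasing and left-continuous, and it jumps at every integer. So for every $L\ge1$, there is an interval of values of $\nu$ on which the minimax risk is $N^{L+1}/n$, the rate for an unrestricted Markov chain of order $L$.

**Table 1.** *The first six phases, up to factors $n^{o(1)}$*

| $\log n/\log N$ | Minimax risk |
|---|---|
| at most $2\beta+2$ | $n^{-\beta/(\beta+1)}$ |
| $2\beta+2$ to $4\beta+2$ | $N^2/n$ |
| $4\beta+2$ to $8\beta+4$ | $Nn^{1/(4\beta+2)}/n$ |
| $8\beta+4$ to $9\beta+4$ | $N^3/n$ |
| $9\beta+4$ to $12\beta+6$ | $(nN^2)^{1/(3\beta+2)}/n$ |
| $12\beta+6$ to $14\beta+6$ | $N^4/n$ |

These rates do not come from the usual choice of a lag length. Take the construction of Section 5.2 with $k=L+1$, all $r_i=0$, and all $\ell_e$ just above $\beta\nu$. Any $L+1$ consecutive observations are then independent and uniform, and the best Markov approximation of order $L$ has risk at least $N^{-2\beta(L+1)}n^{-o(1)}$. Balancing this against $N^{L+1}/n$ gives at best $n^{-2\beta/(2\beta+1)}$. In contrast, $2\rho\to1$ as $\nu\to0$, because $\Lambda$ grows quadratically.

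For example, let $\beta=1$ and $N=n^{1/12}$. Formula (2.1) gives $n^{-5/6}$, and the lag-length balance gives $n^{-2/3}$. The minimax risk is $n^{-3/4+o(1)}$.

## 5. Proofs and Intermediate Results

### 5.1. Proof of Theorem 3.1

By the chain rule, $nR_n(\hat p_\Pi,f)$ is the Kullback-Leibler divergence between the law of $o_1^n$ and its prior predictive law. Restricting the prior to a set $\Theta$ and applying Jensen's inequality gives the standard bound (Barron (1998))
$$R_n(\hat p_\Pi,f)\le\frac1n\log\frac1{\Pi(\Theta)}+\sup_{\theta\in\Theta}R_n(p_\theta,f).$$
It therefore suffices to prove the following prior thickness result for arbitrarily small $\tau$.

**Theorem 5.1.** *Fix $\tau\in(0,1)$. For all large $n$ and every $f\in\mathcal F$, there is a set $\Theta$ with*
$$\log\frac1{\Pi(\Theta)}\le n^{1-2\rho+O(\tau)},\qquad\sup_{\theta\in\Theta}R_n(p_\theta,f)\le n^{-2\rho+O(\tau)}.$$
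*The constants in $O(\tau)$ depend only on $\beta$ and $\gamma$.*

We need some notation. For $q\in\mathbb Z_+^d$, let $[o]_q$ be the dyadic box with sides $2^{-q_j}$ containing $o$. It takes $V(q)=\prod_j\min\{2^{q_j},N_j\}$ values. If $q'\le q$, each value of $[o]_{q'}$ is compatible with at most $2^dV(q)/V(q')$ values of $[o]_q$.

Write $\xi_j=o_j+u_j/N_j$ for $j\le d_y$, and let $\mathcal H=L^2([-1/2,1/2)^{d_y})$ be the space of functions of $u$. Put $b_j=\lceil\log_2N_j\rceil$, and fix an integer $p_*\ge\max_j(\beta_j\vee\gamma_j)$. Split the range of $u_j$ into $2^{(q_j-b_j)_+}$ equal intervals. Let $P_q$ be the orthogonal projection onto the resulting piecewise polynomials of degree at most $p_*$ in each variable.

Then $P_qP_{q'}=P_{q\wedge q'}$. Uniformly over $q=O(\log n)$,
$$\log_nV(q)=v(q/\log_2n)+o(1),\qquad\log_n\operatorname{rank}P_q=h(q/\log_2n)+o(1).\tag{5.1}$$

Let $T(o,o')$ be the integral operator on $\mathcal H$ with kernel $(u,u')\mapsto f(\xi,\xi')$. Put
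$$T_e=T(o_{e-1},o_e),\qquad Z(o_0^k)=\langle1,T_1\cdots T_k1\rangle,\qquad\kappa=\bar f/\underline f.$$
In this subsection, constants $C$ may depend on $\tau$ and $\mathcal F$, but not on $n$, $f$ or $k$.

*Proof of Theorem 5.1.*

**Step 1: decomposition.** Apply Lemma A.1 with $l_0=\lceil\tau\log_2n\rceil$. In its notation, let $P=P_{q^-(l_0)\vee q^+(l_0)}$ and $Q=I-P$. The rank of $P$ is $m_0\le n^{O(\tau)}$. Fix an orthonormal basis $\phi_0=1,\phi_1,\dots,\phi_{m_0-1}$ of its range. Define
$$G(o_0^k)=PT_1\cdots T_kP,\qquad X(o_0^k)=PT_1QT_2Q\cdots QT_kP,$$
with $G=P$ for a single date. Inserting $P+Q$ between consecutive factors gives
$$G(o_0^k)=\sum_{0=t_0<\dots<t_j=k}X(o_{t_0}^{t_1})\cdots X(o_{t_{j-1}}^{t_j}).\tag{5.2}$$

By Lemma A.1, the entry $\langle\phi_a,X(o_0^k)\phi_b\rangle$ is an absolutely convergent sum of terms
$$\Big(\prod_e\chi_{l_e,p_e}\Big)\langle\phi_a,F_{l_1,p_1}QF_{l_2,p_2}\cdots QF_{l_k,p_k}\phi_b\rangle.$$
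Level $l_0$ occurs only when $k=1$, since $Q$ annihilates $F_{l_0,p}$ on both sides.

The projection $Q$ commutes with every $P_q$. We can therefore absorb it into the factors, rescale them, and apply Lemma A.2. This splits each term into *pieces* indexed by $r\in\mathbb Z_+^{k-1}$. A piece with all levels above $l_0$ has $L^2(\mu^{k+1})$ norm at most $C^k2^{-w}$, where
$$w=\sum_el_e+\frac12\sum_ir_i.$$

Keep the pieces of level $l_0$ and those with $w<\rho\log_2n$. Let $\hat X$ be the resulting approximation to $X$, and let $\Delta=\hat X-X$. A discarded piece satisfies $2^{-w}\le n^{-(1-\tau)\rho}2^{-\tau w}$. Summing the geometric series in all $l_e>l_0$ and $r_i\ge0$ gives, for any fixed $C_1$ and all large $n$,
$$\sum_{k\ge1}C_1^k\Big(\int\|\Delta(o_0^k)\|^2d\mu^{k+1}\Big)^{1/2}\le m_0^2n^{-(1-\tau)\rho}\sum_{k\ge1}(CC_12^{-\tau l_0})^k\le n^{-\rho+O(\tau)}.\tag{5.3}$$

**Step 2: the number of components.** By Lemma A.2(iii), each kept piece is a product of $k$ matrices with dimensions $D_{e-1}\times D_e$. We include $\chi_{l_e,p_e}$ in matrix $e$. Each entry of that matrix is then a sum of at most $W_e$ terms $\alpha\psi(o_{e-1})\psi'(o_e)$, with $|\alpha|\le C$.

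Create one regime for each $\phi_a$, with regime $0$ for $\phi_0$. For each kept piece of entry $(a,b)$, create $D_i$ new regimes at each date $0<i<k$. Use the terms of its matrices as components leading from regime $a$, through these new regimes, to regime $b$. Only regimes used by some component matter, so the labels can be taken in $\{0,\dots,2m\}$.

Let $H^*$ be the function $H$ of this model. Splitting a path of regimes at its visits to the first $m_0$ regimes shows that $H^*=\langle1,\hat G1\rangle$, where $\hat G$ is (5.2) with $\hat X$ in place of $X$.

The pieces of level $l_0$ need $n^{O(\tau)}$ components. Every other kept piece has $k\le1/\tau$, so there are at most $m_0^2(\log n)^C$ of them. Fix such a piece and one of its matrices, numbered $c$. Put
$$\ell_e=\frac{l_e}{\log_2n},\qquad\delta_i=\frac{r_i}{\log_2n}\quad(i<c),\qquad\delta_i=\log_nD_i\quad(i\ge c).$$
By Lemma A.2(ii), (iii) and (5.1), the constraints (2.2) hold up to an additive error $\eta=o(1)$, uniformly over the pieces.

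Replace $\delta_i$ by $(\delta_i-i\eta)_+$ for $i<c$, and by $(\delta_i-(k-i)\eta)_+$ for $i\ge c$. Since $v(a_i)\le s(\ell_i)\wedge s(\ell_{i+1})$, the constraints now hold exactly. Since $D_i\le2^{r_i}$, the resulting profile has cost below $\rho$. By (2.3), its size is at most $1-2\rho$. Consequently
$$W_cD_{c-1}D_c\le n^{1-2\rho+o(1)}.$$
Summing over matrices and pieces gives $m\le n^{1-2\rho+O(\tau)}$.

**Step 3: relative error.** Substitute $\hat X=X+\Delta$ in the definition of $\hat G$, and sum the stretches of $X$ factors by (5.2):
$$\hat G(o_0^k)-G(o_0^k)=\sum_{j\ge1}\ \sum_{0\le s_1<t_1\le s_2<\dots<t_j\le k}G(o_0^{s_1})\Delta(o_{s_1}^{t_1})G(o_{t_1}^{s_2})\cdots\Delta(o_{s_j}^{t_j})G(o_{t_j}^k).$$
Changing either argument of the kernel of $T_1\cdots T_k$ changes its value by a factor of at most $\kappa$. Hence $\|G\|\le\kappa^2Z$.

Replacing $f$ by $\underline f$ on the steps covered by the $\Delta$ factors gives
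$$Z(o_0^k)\ge\underline f^{\sum_i(t_i-s_i)}\,Z(o_0^{s_1})Z(o_{t_1}^{s_2})\cdots Z(o_{t_j}^k).$$
It follows that, for $k\le L$,
$$\Big|\frac{H^*(o_0^k)}{Z(o_0^k)}-1\Big|\le\kappa^2\sum_{j\ge1}U^j,\qquad U=\kappa^2\sum_{0\le s<t\le L}\underline f^{-(t-s)}\|\Delta(o_s^t)\|.\tag{5.4}$$

Take $L=\lceil\kappa\log n\rceil+1$. Under $f$, any $k$ consecutive observations have density at most $\bar f^k$. By (5.3) and Minkowski's inequality, $E_fU^2\le n^{-2\rho+O(\tau)}$.

**Step 4: prior probability and risk.** Fix $M\ge\max\{\bar f,1/\underline f\}$. Let $\Theta$ consist of the parameters with this $m,L,M$, the labels and kernels of Step 2, and weights within $e^{-(\log n)^3}$ of those in Step 2. Each label and kernel has prior probability at least $n^{-C}$. Thus $\log(1/\Pi(\Theta))\le Cm(\log n)^3$, which proves the first claim.

For $\theta\in\Theta$, $k\le L$ and large $n$,
$$|H(o_0^k)-H^*(o_0^k)|\le L(Cm)^Le^{-(\log n)^3}\le\underline f^L/n\le Z(o_0^k)/n.$$
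Let $\tilde p$ be the right side of (3.2) before normalization. For $t>L$, with $U$ evaluated at $o_{t-L}^t$,
$$|\tilde p-p_f(o_t|o_1^{t-1})|\le C(U+1/n).$$
When $U$ is below a small constant, this follows from (5.4), the preceding display and Lemma A.3. Otherwise it holds because both functions lie in $[1/M,M]$.

The same bounds imply
$$\mathrm{KL}(p_f,p_\theta)\le\int\frac{(p_f-p_\theta)^2}{p_\theta}\,d\mu\le C\int(\tilde p-p_f)^2p_f\,d\mu.$$
Each date $t\le L$ contributes at most $\log\bar f$. Therefore $R_n(p_\theta,f)\le C(E_fU^2+L/n)$, which proves the second claim. □

### 5.2. Proof of Theorem 2.1

Fix a profile and a number $\rho'>\max\{\mathrm{cost},(1-\mathrm{size})/2\}$. It suffices to bound the minimax risk below by a constant times $n^{-2\rho'}$. Constants may now depend on the profile.

If $\delta_i=0$ at an interior date, delete all steps on the side of that date not containing step $c$. This preserves the size and does not raise the cost. So assume $\delta_i>0$ for $0<i<k$. Relabel the coordinates so that $\nu_1>0$.

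**Step 1: binary digits.** Choose disjoint boxes $\Omega_0,\dots,\Omega_k$, placed side by side along coordinate 1, with volumes bounded away from zero. In each rounded coordinate, let their sides be unions of $2^{b_j'}$ cells, where $b_j'=\log_2N_j+O(1)$ is an integer.

Rescale each box to the unit cube and expand its coordinates in binary. The observation determines whether $\xi\in\Omega_i$. It also determines the first $b_j'$ digits of each rounded coordinate and all digits of each continuous coordinate. Call these digits *visible*. For uniform $\xi$, the remaining *hidden* digits are independent fair bits given $o$.

We say that step $e$ *reads* the first $\lfloor\ell_e\log_2n/\gamma_j\rfloor+1$ digits of coordinate $j$ in $\Omega_{e-1}$, and the first $\lfloor\ell_e\log_2n/\beta_j\rfloor+1$ digits of coordinate $j$ in $\Omega_e$. Up to $o(\log n)$, step $e$ reads $s(\ell_e)\log_2n$ visible digits. To the same accuracy, the two steps adjacent to date $i$ read $v(a_i)\log_2n$ visible and $h(a_i)\log_2n$ hidden digits in common.

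Reserve one *sign digit* at each date, and use it for nothing else. At dates $0$ and $k$, it is the first digit of coordinate 1. At an interior date, it is a hidden digit read by both adjacent steps.

We next choose even integers $r_i\le\delta_i\log_2n$, with $r_0=r_k=0$, and the following strings of digits:

- at each date $i$, a string $\zeta_i$ of $r_i$ hidden digits read by both adjacent steps;
- for $e<c$, a string $z_e$ of $r_e-r_{e-1}\ge0$ visible digits read by step $e$ but not by step $e+1$;
- for $e>c$, a string $z_e$ of $r_{e-1}-r_e\ge0$ visible digits read by step $e$ but not by step $e-1$;
- the string $z_c$ of all unreserved visible digits read by step $c$.

To do so, take $r_1,\dots,r_{c-1}$ successively as large as the upper bounds on $r_i$ and on $r_i-r_{i-1}$ allow. By (2.2), $r_i=(\delta_i+o(1))\log_2n$. Then replace $r_i$ by $\min_{i\le i'<c}r_{i'}$. This makes the increments nonnegative, preserves the upper bounds, and leaves $r_{c-1}$ unchanged. Treat the other side symmetrically.

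The strings $z_e$ use distinct digits. Their concatenation $z$ has length
$$A=r_{c-1}+|z_c|+r_c=(\mathrm{size}+o(1))\log_2n.$$

**Step 2: transition densities.** Addition of strings is modulo 2. For a string $x$ of even length $r$, let $\sigma(x)=(-1)^{x_1x_2+x_3x_4+\cdots}$, a bent function (Rothaus (1976)). Factoring over pairs of digits gives, for every $a$,
$$2^{-r}\sum_x(-1)^{a\cdot x}\sigma(x+x')=\pm2^{-r/2}(-1)^{a\cdot x'},\tag{5.5}$$
where the sign depends only on $a$.

For $e<c$, split $\zeta_e=(\zeta_e',\zeta_e'')$ with $|\zeta_e'|=r_{e-1}$, and put
$$K_e=\sigma(\zeta_{e-1}+\zeta_e')(-1)^{z_e\cdot\zeta_e''}.$$
For $e>c$, use the same formula with the roles of $\zeta_{e-1}$ and $\zeta_e$ exchanged. For a sign array $\omega:\{0,1\}^A\to\{-1,1\}$, put
$$K_c=2^{-(r_{c-1}+r_c)/2}\sum_{a,a'}\omega(a,z_c,a')(-1)^{a\cdot\zeta_{c-1}+a'\cdot\zeta_c}.$$
Call $\omega$ *good* if $|K_c|\le\log n$ everywhere. By Hoeffding's inequality and a union bound over $2^A$ points, at least three quarters of all arrays are good for large $n$.

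Fix a smooth 1-periodic function $\varphi$ with values in $[0,1]$. Let it vanish near the integers and equal one on three quarters of a period. Let $\varphi_e^-$ on $\Omega_{e-1}$ and $\varphi_e^+$ on $\Omega_e$ have the form $\prod_j\varphi(2^{q_j}t_j)$. Here $t_j$ is the rescaled coordinate, and $q_j$ is the number of its digits read by step $e$. Extend both functions by zero. Within their boxes, they depend only on digits that step $e$ does not read.

Let $\varsigma_i=\pm1$ encode the sign digit in $\Omega_i$. Define
$$f_\omega=1+\sum_{e=1}^kg_e,\qquad g_e(\xi,\xi')=\lambda_e\,\varphi_e^-(\xi)\varsigma_{e-1}(\xi)\,K_e\,\varphi_e^+(\xi')\varsigma_e(\xi').$$
Since $\rho'>\mathrm{cost}$, we can choose $0<\lambda_e\le n^{-\ell_e}/(\log n)^2$ such that
$$\epsilon:=\prod_e\lambda_e\prod_i2^{-r_i/2}=n^{-\rho'}.$$

Each $g_e$ is smooth. For good $\omega$, its derivative of multi-order $(p,p')$ is bounded by
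$$C(\log n)^{-1}\,n^{-\ell_e(1-\sum_jp_j/\gamma_j-\sum_jp_j'/\beta_j)}.$$
Interpolation between consecutive orders shows that its Hölder constants, including the mixed ones, are $O(1/\log n)$. The sign digits make $g_e$ integrate to zero in each argument. Hence $f_\omega\in\mathcal F$ for good $\omega$ and large $n$, and its stationary law is uniform.

**Step 3: the observed law.** The density of $o_1^t$ is the conditional mean of $\prod_sf_\omega(\xi_{s-1},\xi_s)$ given $o_1^t$, computed for independent uniform states. Expand this product.

Because the boxes are disjoint, a nonzero maximal run of nonconstant factors has the form $g_e,g_{e+1},\dots,g_{e'}$. If $e>1$ or $e'<k$, a hidden sign digit occurs exactly once, and the term has mean zero. Thus only complete runs $g_1,\dots,g_k$ remain. A complete run requires a window of observations visiting $\Omega_0,\dots,\Omega_k$ in order, and two such windows cannot share a date.

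In a complete run, the interior signs square to one. Given the observations, the $\zeta_i$ are uniform and independent of all factors $\varphi_e^\pm$. Average them from both ends toward step $c$, using (5.5). The left part becomes
$$\pm\prod_{i<c-1}2^{-r_i/2}\,(-1)^{(z_1,\dots,z_{c-1})\cdot\zeta_{c-1}},$$
and the right part is analogous. Averaging over $\zeta_{c-1}$ and $\zeta_c$ then selects the single coefficient $\omega(z)$ from $K_c$, with the digits of $z$ listed in the corresponding order.

The conditional mean of the run is therefore $\epsilon\,\omega(z)\Phi(o_0^k)$. Here $\Phi$ does not depend on $\omega$, and
$$|\Phi(o_0^k)|=E[\varphi_1^-|o_0]\;E[\varphi_k^+|o_k]\prod_{0<i<k}E[\varphi_i^+\varphi_{i+1}^-|o_i].$$
In each coordinate of $\Omega_i$, the two factors $\varphi$ both equal one with probability at least $1/2$. So $|\Phi|\le1$ and, by Jensen's inequality, $\int\Phi^2d\mu^{k+1}\ge1/C$.

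The sum over sets of disjoint windows factorizes. Hence the conditional density equals one for $t\le k$, and for $t>k$
$$p_\omega(o_t|o_1^{t-1})=1+\epsilon\,\omega\big(z(o_{t-k}^t)\big)\,\Phi(o_{t-k}^t).\tag{5.6}$$

**Step 4: the argument of Assouad (1983).** Let $\omega^a$ be $\omega$ with the sign at $a\in\{0,1\}^A$ reversed. Let $\mathcal W_a$ be the set of windows that visit $\Omega_0,\dots,\Omega_k$ and have $z=a$. Its $\mu^{k+1}$ measure is at most $2^{-A}$.

Suppose that $\omega$ and $\omega^a$ are both good, which holds for at least half of all $\omega$. By (5.6) and the chain rule, the divergence between their laws of $o_1^n$ is at most $Cn\epsilon^22^{-A}$. This tends to zero because $2\rho'>1-\mathrm{size}$. The total variation distance is therefore eventually at most $1/2$.

Fix a rule $\hat p$ and a date $k<t\le n$. The Kullback-Leibler divergence dominates the squared Hellinger distance. So the expected loss at date $t$ is at least $\sum_aI_a(\omega)$, where
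$$I_a(\omega)=\int1\{o_{t-k}^t\in\mathcal W_a\}\,p_\omega(o_1^{t-1})\Big(\sqrt{p_\omega(o_t|o_1^{t-1})}-\sqrt{\hat p(o_t|o_1^{t-1})}\Big)^2d\mu^t.$$

On $\mathcal W_a$, the squared differences for $\omega$ and $\omega^a$ sum to at least $\epsilon^2\Phi^2/2$. Also, $p_\omega(o_1^{t-1})\ge2^{-k}p_\omega(o_1^{t-k-1})$. The minimum of the two densities of $o_1^{t-k-1}$ integrates to at least $1/2$. Thus
$$I_a(\omega)+I_a(\omega^a)\ge2^{-k-2}\epsilon^2\int_{\mathcal W_a}\Phi^2d\mu^{k+1}.$$
Sum over $a$, and average over good $\omega$ and over $t$. The result is $\sup_fR_n(\hat p,f)\ge\epsilon^2/C$. □

### 5.3. Proofs of the Corollaries

*Proof of Corollary 3.1.* It suffices to show that every profile with cost below $\rho_0$ has size at most $s(\mathrm{cost})$, since $s(\mathrm{cost})\le1-2\rho_0$.

(a) If $\delta_i>0$, then $\ell_i>\beta_j\nu_j$ and $\ell_{i+1}>\gamma_j\nu_j$ for some rounded $j$, so the cost exceeds $\rho_0$. Hence all $\delta_i$ vanish.

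(b) The line $\nu_J+\ell/\beta_{J^c}$ lies above the concave function $s$ and touches it at $\rho_0$. So $s$ has slope at least 2 on $[0,\rho_0]$, and
$$\mathrm{size}\le s\big(\ell_c+(\delta_{c-1}+\delta_c)/2\big)\le s(\mathrm{cost}).$$

(c) Adding the constraints (2.2) gives $\mathrm{size}\le\sum_es(\ell_e)$, and $s$ is now linear.

For the last claim, take one rounded coordinate with $\beta_1=\gamma_1=b$ and exponent $\nu$. Add continuous coordinates whose reciprocal smoothness coefficients sum to any given $x\in(0,2)$. Choose $b$ with $x(2b+1/2)<1$, and then $\nu>0$ with $(4b+1/2)\nu<\rho_0$. The optimal $J$ has $\beta_{J^c}=1/x$.

Consider the profile with $k=c=2$, $\ell_1=2b\nu\le\ell_2$ and $\delta_1=\nu$. It satisfies
$$\mathrm{size}=s(\mathrm{cost})+\nu\{1-x(2b+1/2)\}.$$
Choosing $\ell_2$ so that the cost is slightly below $\rho_0$ gives $\rho<\rho_0$. □

*Proof of Corollary 4.1.* The first case follows from Corollary 3.1(a). Let $1/\nu>2\beta+2$. Profiles with $\delta_{c-1}=\delta_c=0$ give at best $\rho_0=1/2-\nu$, which is the case $S=0$ below.

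Otherwise, write $\delta_{c-1}=\nu x$, $\delta_c=\nu x'$ and $S=x+x'$. The size is $\nu(2+S)$. At a date with $\delta_i>0$, the constraints (2.2) say that both adjacent levels are at least $\beta(\nu+\delta_i)$. They also say that the next $\delta$ away from step $c$ is at least $\delta_i-\nu$.

Making all these quantities as small as allowed shows that the least cost is $\nu$ times
$$\beta\big(1+x\vee x'+\lceil x\rceil+\lceil x'\rceil\big)+\Big(\beta+\frac12\Big)\sum_{i\ge0}\{(x-i)_++(x'-i)_+\}.$$
Apart from the ceilings, this expression is symmetric and convex, so for fixed $S$ it increases with $|x-x'|$. The ceilings sum to $\lceil S\rceil$ or $\lceil S\rceil+1$.

If $\lceil S\rceil$ is even, the equal split attains the smaller sum and is optimal. If $\lceil S\rceil=2p+1$, the best split with the smaller sum is $(p,S-p)$. Compared with the equal split, it saves one in the ceilings, adds at most $1/2$ to $x\vee x'$, and leaves the last term unchanged. It is therefore optimal. In both cases the minimum is $\Lambda(S)$.

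Thus $\rho=\inf_{S\ge0}\max\{\nu\Lambda(S),(1-\nu(2+S))/2\}$. As $\Lambda$ is increasing and left-continuous, $2\rho=1-\nu(2+S^*)$. □

## 6. Conclusions and Future Work

Moving the Markov assumption from the observed series to the latent one replaces the exponent (2.1) by (2.3). A mixture whose components carry regime labels attains the new exponent without knowledge of the smoothness.

Our results determine the exponent but not the factor $n^{o(1)}$, and they require a transition density bounded above and below. We have not studied posterior computation. It also remains open whether a normal mixture with positive weights, used as a prior for the latent transition density, attains the same exponent.

## Appendix

**Lemma A.1.** *Put $q^-(l)=\lceil l/\gamma\rceil$ and $q^+(l)=\lceil l/\beta\rceil$. For $f\in\mathcal F$ and $l_0\in\mathbb Z_+$,*
$$T(o,o')=\sum_{l\ge l_0}\sum_p\chi_{l,p}(o,o')F_{l,p}(o,o'),$$
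*where $p$ ranges over a fixed finite set. On each pair of boxes $([o]_{q^-(l)},[o']_{q^+(l)})$, the operator $F_{l,p}$ is constant, and $\chi_{l,p}$ is a product of two kernels (3.1) supported on these boxes. Moreover,*
$$F_{l,p}=P_{q^-(l)}F_{l,p}P_{q^+(l)}.$$
*The Hilbert-Schmidt norm of $F_{l,p}$ is at most $C$ for $l=l_0$ and at most $C2^{-l}$ for $l>l_0$.*

*Proof.* For each coordinate, define nested partitions of $[0,1)$ indexed by $q\in\mathbb Z_+$. For a continuous coordinate, use dyadic intervals. For a rounded coordinate and $q\le b_j$, merge the cells whose midpoints share a dyadic interval of length $2^{-q}$. For $q>b_j$, split each cell into $2^{q-b_j}$ equal parts. All interval lengths are within a factor 2 of $2^{-q}$.

Let $f^{(l)}$ be the $L^2$ projection of $f$ onto piecewise polynomials of degree at most $p_*$ in each variable, using the partitions $q^-(l)$ for $\xi$ and $q^+(l)$ for $\xi'$. The univariate projections are uniformly bounded in the supremum norm. Telescoping over coordinates and applying Taylor's theorem gives $\|f-f^{(l)}\|_\infty\le C2^{-l}$.

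Thus $f=\sum_{l\ge l_0}f_l$, where $f_{l_0}=f^{(l_0)}$ and $f_l=f^{(l)}-f^{(l-1)}$ for $l>l_0$. Their supremum norms are at most $C$ and $C2^{-l}$, respectively.

Fix a pair of boxes and one argument of $f_l$, with resolution $q$. If $q>b_j$, the box determines $o_j$, and $f_l$ is a piecewise polynomial in $u_j$. Otherwise $f_l$ is a polynomial in
$$2^q\xi_j-i=(2^qo_j-i)+2^qu_j/N_j,$$
where $i$ indexes the dyadic interval and the last term is absent for a continuous coordinate. By equivalence of norms on polynomials, the coefficients are at most $C\|f_l\|_\infty$. Also $2^q/N_j\le2$. Expanding in the monomials in $2^qo_j-i$, for all such arguments, proves the lemma. □

**Lemma A.2.** *For $e=1,\dots,k$, let $F_e=F_e(o_{e-1},o_e)$ be operators on $\mathcal H$ that depend only on $([o_{e-1}]_{q_e^-},[o_e]_{q_e^+})$. Suppose that $F_e=P_{q_e^-}F_eP_{q_e^+}$ and $\|F_e\|_{HS}\le1$. Put*
$$\bar q_i=q_i^+\wedge q_{i+1}^-,\qquad W_e=V(q_e^-)V(q_e^+).$$
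*For unit vectors $\phi,\phi'$, the function $\langle\phi,F_1\cdots F_k\phi'\rangle$ is a finite sum of functions $g_r$, indexed by distinct $r\in\mathbb Z_+^{k-1}$, with the following properties.*

*(i) $\int g_r^2\,d\mu^{k+1}\le2^{-\sum_ir_i}$.*

*(ii) With $r_0=0$, for $0<i<k$,*
$$2^{r_i}\le\min\{\operatorname{rank}P_{\bar q_i},\ 2^{d+r_{i-1}}W_i/V(\bar q_i)\}.$$

*(iii) $g_r=A_1\cdots A_k$, where $A_e$ is a $D_{e-1}\times D_e$ matrix that has entries in $[-1,1]$ and depends only on the same two boxes as $F_e$. Here $D_0=D_k=1$ and*
$$D_i=\min\{2^{r_i},\ \lfloor2^dD_{i+1}W_{i+1}/V(\bar q_i)\rfloor\}.$$

*Proof.* Let $o_0,\dots,o_k$ be independent with law $\mu$, and write $\bar o_i=[o_i]_{\bar q_i}$. Starting from $x_0=\phi$, we construct vectors $x_i$ that depend only on $o_0^{i-1}$ and $[o_i]_{q_i^+}$ and satisfy
$$E\big[x_i\otimes x_i\,\big|\,[o_i]_{q_{i+1}^-}\big]\preceq2^{-r_1-\dots-r_i}I.\tag{A.1}$$

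Given $x_{i-1}$, define
$$\tilde x_i=P_{\bar q_i}F_i^*x_{i-1},\qquad\Gamma_i=E[\tilde x_i\otimes\tilde x_i\,|\,\bar o_i].$$
Conditioning on $o_i$ and $[o_{i-1}]_{q_i^-}$ fixes $F_i$. So (A.1) at date $i-1$ and $\|F_i\|_{HS}\le1$ give
$$\operatorname{tr}\Gamma_i\le2^{-r_1-\dots-r_{i-1}}.$$

Order the positive eigenvalues of $\Gamma_i$ decreasingly. For $r_i\in\mathbb Z_+$, let $\pi_i=\pi_i(\bar o_i)$ project onto the eigenvectors numbered $2^{r_i},\dots,2^{r_i+1}-1$, as far as they exist. Their eigenvalues are at most $2^{-r_i}\operatorname{tr}\Gamma_i$. Hence $x_i=\pi_i\tilde x_i$ satisfies (A.1) with conditioning on $\bar o_i$.

Given $\bar o_i$, the boxes $[o_i]_{q_i^+}$ and $[o_i]_{q_{i+1}^-}$ are independent. Indeed, the coordinates of $o_i$ are independent, and in each coordinate one of the two boxes is already determined. This proves (A.1) as stated.

The vector $\tilde x_i$ takes finitely many values, so it lies in the range of $\Gamma_i$. It is therefore the sum of the $x_i$ over $r_i$. Also $F_iF_{i+1}=F_iP_{\bar q_i}F_{i+1}$. Induction now gives the required decomposition, with
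$$g_r=\langle x_{k-1},F_k\phi'\rangle=\langle\phi,F_1\pi_1F_2\cdots\pi_{k-1}F_k\phi'\rangle.$$
Property (i) follows from (A.1) at date $k-1$.

Let $\pi_0$ project onto $\phi$. Given $\bar o_i$, the operator $F_i^*\pi_{i-1}$ takes at most $2^dW_i/V(\bar q_i)$ values, each of rank at most $2^{r_{i-1}}$. So the right side of (ii) bounds the rank of $\Gamma_i$. All terms violating (ii) vanish and can be dropped.

For (iii), work backward. Let $\pi_k'$ project onto $\phi'$. Let $\pi_i'(\bar o_i)$ project onto the span of the ranges of all values of $\pi_iF_{i+1}\pi_{i+1}'$ compatible with $\bar o_i$. There are at most $2^dW_{i+1}/V(\bar q_i)$ such values, and their ranges lie in that of $\pi_i$. Hence $\operatorname{rank}\pi_i'\le D_i$ and
$$\pi_iF_{i+1}\pi_{i+1}'=\pi_i'F_{i+1}\pi_{i+1}'.$$

We may thus replace every interior $\pi_i$ in $g_r$ by $\pi_i'$. For each value of $\bar o_i$, choose an orthonormal basis of the range of $\pi_i'$, and pad it with zero vectors to length $D_i$. Use $\phi$ and $\phi'$ at the two ends. The matrices $A_e$ of the operators $F_e$ in these bases have the stated properties. □

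**Lemma A.3.** *For $f\in\mathcal F$ and $t>L$, the ratio $Z(o_{t-L}^t)/Z(o_{t-L}^{t-1})$ and the density $p_f(o_t|o_1^{t-1})$ lie in $[\underline f,\bar f]$. They differ by at most $\bar f(1-1/\kappa)^{L-1}$.*

*Proof.* This is the standard forgetting argument; see Cappé, Moulines and Rydén (2005). Consider the law of $(u_{t-L},\dots,u_{t-1})$ with density proportional to
$$\pi(u_{t-L})\prod_{s=t-L+1}^{t-1}f(\xi_{s-1},\xi_s).$$
Both quantities are means of $\int f(\xi_{t-1},\xi_t)\,du_t$ under such a law. For the ratio, $\pi$ is uniform. For $p_f$, it is the conditional density of $u_{t-L}$ given $o_1^{t-L}$.

Under either law, the $u_s$ form a Markov chain. Its transition densities are proportional to $f(\xi_{s-1},\xi_s)g_s(u_s)$, for positive functions $g_s$ that do not depend on $\pi$. They are bounded below by $\kappa^{-1}g_s/\int g_s$. So each of the $L-1$ transitions contracts total variation by a factor of at most $1-1/\kappa$. □
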